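# A sharp Hölder threshold for the convergence of entropy of studentized $k^{th}$ extremes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Saeb (2024) obtains convergence of the entropy of the linearly normalized $k^{th}$ extreme for nonincreasing densities. We determine how far this regularity can be lowered when the norming constants are read off from two further extremes. Let $F$ be continuous and in a max domain of attraction, with a tail that is uniformly Hölder of order $s$ on its natural scale. If $s>d/(d+1)$, then $d$ studentized extremes of fixed ranks converge jointly in total variation, and their entropy converges provided it is finite for one sample size. The law $F$ may be singular. At $s=d/(d+1)$ both conclusions fail, in every domain of attraction and for all ranks. For a single extreme the threshold is thus exactly $1/2$, whereas with deterministic norming even $s=1$ is not enough. The positive part uses an incidence theorem of Demeter and O'Regan.

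**Keywords:** Entropy convergence, Max domains of attraction, $k^{th}$ extreme, Studentization, Singular distributions.

**MSC 2020 classification:** 60G70, 94A17, 28A80.

## 1. Introduction

The entropy of a random vector $Y$ with density $p$ is $h(Y)=h(p)=-\int p\log p$. We call it finite if the density exists and $\int p|\log p|<\infty$.

Let $X_1,X_2,\ldots$ be iid with a continuous distribution function (df) $F$, and let $X_{(k)}=X_{n-k+1:n}$ be the $k^{th}$ extreme. We write $F\in\mathcal D(G)$ if $F^n(a_nx+b_n)\to G(x)$ for a nondegenerate $G$ and some $a_n>0$, $b_n\in\mathbb R$. Then $G$ is of Fréchet, Weibull or Gumbel type, with extreme value index $\xi=1/\alpha$, $-1/\alpha$ or $0$. Moreover $(X_{(k)}-b_n)/a_n$ has a limit law, with density $g^{(k)}$. The density for sample size $n$, if there is one, is denoted by $g_n^{(k)}$.

Convergence of densities of extremes under von Mises conditions is due to de Haan and Resnick (1982) and Sweeting (1985). Entropy was studied by Ravi and Saeb (2014), and by Johnson (2020) for the Gumbel limit. The theorem of Saeb (2024) gives $h(g_n^{(k)})\to h(g^{(k)})$ for $k\ge2$ when $F$ has a nonincreasing density of finite entropy. All these results need a regular density. In the central limit theorem, by contrast, Barron (1986) needs only finite entropy for one $n$, because summation smooths. An extreme inherits every local irregularity of $F$.

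In this article we show that estimating $a_n$ and $b_n$ supplies the missing smoothing, and we find its exact extent. Fix $d\ge1$ and ranks $k_1<\dots<k_{d+2}=m$, and put
$$\tau(x_1,\dots,x_{d+2})=\Big(\frac{x_i-x_{d+1}}{x_{d+1}-x_{d+2}}\Big)_{1\le i\le d},\qquad T_n=\tau\big(X_{(k_1)},\dots,X_{(k_{d+2})}\big),\quad n\ge m .$$
For $d=1$ this is the $k_1^{th}$ extreme normalized by $b_n=X_{(k_2)}$ and $a_n=X_{(k_2)}-X_{(k_3)}$. The ranks $(k,2k,4k)$ give the ratio of Pickands (1975). Studentized extremes go back at least to Berman (1962).

We prove a theorem of Barron's type for $T_n$ when the tail of $F$ is Hölder of order greater than $d/(d+1)$, and we construct counterexamples at $d/(d+1)$. We know of no earlier theorem on entropy convergence for extremes that covers singular $F$.

Several ideas come from geometric measure theory. Writing an $L^2$ norm as an integral over the affine group follows Greenleaf, Iosevich, Liu and Palsson (2015). Their Fourier estimate, which is of the kind introduced by Kaufman (1968), would give only the exponent $(d+1)/(d+2)$ here. To reach $d/(d+1)$ we use the incidence theorem of Demeter and O'Regan (2025), which rests on work of Wang and Wu (2025). Our examples adapt the thickened lattices of Falconer (1985).

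Section 2 contains the statements, Section 3 the proofs, and the appendix the quoted results. We write $\bar F=1-F$, $r(F)$ for the right endpoint, and
$$Q(u)=F^{\leftarrow}(1-u),\qquad A(u)=Q(u/2)-Q(u),\qquad q(t)=\frac{t^{-\xi}-1}{\xi},$$
with $q(t)=-\log t$ if $\xi=0$. Constants $C$ vary from line to line and never depend on $n$, $L$, $M$ or $\delta$.

## 2. Main Results

For $0<s\le1$ our regularity condition is the following.

**$(H_s)$** There are $C$ and $u_0\in(0,1]$, with $Q$ bounded below on $(0,u_0)$, such that
$$F\big(Q(u)+yA(u)\big)-F\big(Q(u)\big)\le C\,u\,y^s\qquad(0<u<u_0,\ y>0).$$

This says that the excess over a high level, divided by its median, has a df bounded by $Cy^s$. The inequality is trivial for $y\ge1$, so $(H_s)$ becomes weaker as $s$ decreases.

We need four lemmata. For $L\ge2$, let $\mathcal M(L)$ be the set of measures $\mu$ on $[0,L]$ with $\mu(I)\le L|I|^s$ for all intervals $I$.

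**Lemma 2.1.** *Let $1/2<s<1$ and $2\le\beta<(2-s)/(1-s)$. For $\mu,\mu'\in\mathcal M(L)$ and almost every $a\in[0,L^2]$, the image of $\mu\times\mu'$ under $(x,x')\mapsto x'-ax$ has a density $R[\mu,\mu'](a,\cdot)$, and*
$$\|R[\mu,\mu']\|_{L^\beta([0,L^2]\times\mathbb R)}\le CL^C .$$
*The map $R$ is continuous from $\mathcal M(L)^2$, with the weak topology, to $L^\beta$.*

Call $(\mu_1,\dots,\mu_{d+2})$ *$L$-admissible* if each $\mu_i\in\mathcal M(L)$ and $y-z\ge1/L$ whenever $y\in\operatorname{supp}\mu_{d+1}$ and $z\in\operatorname{supp}\mu_{d+2}$.

**Lemma 2.2.** *Let $d/(d+1)<s<1$. For an $L$-admissible tuple, the image of $\mu_1\times\dots\times\mu_{d+2}$ under $\tau$ has a density $p$ with $\|p\|_2\le CL^C$. Weak convergence of $L$-admissible tuples implies convergence of these densities in $L^2$ and in $L^1$.*

Now put $t_i=n\bar F(X_{(k_i)})$, $t_0=k_0=0$, and
$$q_n(t)=\frac{Q(t/n)-Q(1/n)}{A(1/n)} .$$
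Almost surely $T_n=\tau(q_n(t_1),\dots,q_n(t_{d+2}))$. The vector $\mathbf t=(t_i)$ has density
$$w_n(\mathbf t)=\frac{n!}{(n-m)!\,n^m}\Big(1-\frac{t_{d+2}}n\Big)^{n-m}\prod_{i=1}^{d+2}\frac{(t_i-t_{i-1})^{k_i-k_{i-1}-1}}{(k_i-k_{i-1}-1)!}\tag{2.1}$$
on $0<t_1<\dots<t_{d+2}<n$. By Scheffé's lemma, $w_n$ converges in $L^1$ to the density $w$ of $(\Gamma_{k_1},\dots,\Gamma_{k_{d+2}})$, where $\Gamma_j$ are the arrival times of a unit Poisson process. If $F\in\mathcal D(G)$, Theorem A.2 therefore shows that $T_n$ converges in law to the absolutely continuous vector
$$T=\tau\big(q(\Gamma_{k_1}),\dots,q(\Gamma_{k_{d+2}})\big).$$
We shall use the events
$$B_n=\{t_{d+2}<nu_0\},\qquad D_M=\{t_{d+2}\le M,\ t_i-t_{i-1}\ge1/M\text{ for all }i\}.$$

**Lemma 2.3.** *Let $F\in\mathcal D(G)$ satisfy $(H_s)$ for some $s>0$. Let $n>\max(2m,1/u_0)$ and $M\ge1$. For $t,t'\in[1/M,M]\cap(0,nu_0)$,*
$$|q_n(t)|\le CM^C,\qquad |t-t'|\le CM^C|q_n(t)-q_n(t')|^s.\tag{2.2}$$
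*Also $w_n\le C$ and $P(D_M^c)\le C/M$. For some $\epsilon>0$,*
$$E\big[|T_n|^\epsilon+|q_n(t_1)|^\epsilon;\,B_n\big]\le C.\tag{2.3}$$

**Lemma 2.4.** *Let $F$ have a density $f$.*

*(i) If $F\in\mathcal D(G)$ and $f$ is nonincreasing near $r(F)$, then $(H_1)$ holds.*

*(ii) If $\int f\log^+f<\infty$ and $E\log^+|X_1|<\infty$, then $h(T_n)$ is finite for all $n\ge m$.*

**Theorem 2.1.** *Let $F\in\mathcal D(G)$ be continuous and satisfy $(H_s)$ for some $s>d/(d+1)$. Then $T_n\to T$ in total variation, $h(T)$ is finite, and*
$$\lim_{n\to\infty}h(T_n)=h(T)\quad\Longleftrightarrow\quad h(T_n)\text{ is finite for some }n .$$
*If $(H_s)$ holds with $u_0=1$, the finiteness is automatic.*

**Theorem 2.2.** *Fix $G$, $d$, the ranks and $K>0$. Each of the following holds for some continuous $F\in\mathcal D(G)$. In (i)–(iii), $F$ has a density of finite entropy and every $h(T_n)$ is finite.*

*(i) $(H_{d/(d+1)})$ holds, but $\limsup h(T_n)\le h(T)-K$ and $T_n$ does not converge in total variation.*

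*(ii) $(H_s)$ holds for all $s<d/(d+1)$, but $h(T_n)\to-\infty$.*

*(iii) $(H_1)$ holds, but $\limsup h(g_n^{(k)})\le h(g^{(k)})-K$ for $k=k_1$.*

*(iv) For a prescribed $s\in(d/(d+1),1)$, $F$ is singular and satisfies $(H_s)$ with $u_0=1$. Thus $h(T_n)\to h(T)$, although no $X_{(k)}$ has a density.*

**Remark 2.1.** A density that is nonincreasing on its support has a finite left endpoint, and $F\in\mathcal D(G)$ gives $E\log^+X_1<\infty$. By Lemma 2.4, the hypotheses of Saeb (2024) therefore imply those of Theorem 2.1 for every $d$. Theorem 2.2(iii) shows that the change of normalization cannot be avoided.

**Remark 2.2.** For the Gumbel law and ranks $(k,k+1,k+2)$, $T$ is distributed as $(1+1/k)E_1/E_2$ with $E_1,E_2$ independent standard exponentials. The limiting entropy is then $2+\log(1+1/k)$.

## 3. Proofs

**Proof of Lemma 2.1.** Substitute $x=4L\tilde x$, $x'=4L^3(\tilde x'-\frac12)$ and $a=L^2\tilde a$, and divide the measures by $CL^C$. This changes the norm by a factor polynomial in $L$. So we may assume that $a\in[0,1]$, that $\mu$ and $\mu'$ live on $[0,\frac14]$ and $[\frac12,\frac34]$, and that both give mass at most $|I|^s$ to every interval $I$. Define a measure on $[0,1]^2$ by
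$$\rho(E)=\iint\big|\{a\in[0,1]:(a,x'-ax)\in E\}\big|\,d\mu(x)\,d\mu'(x').$$

**Part I.** Let $\delta\le1/8$ be dyadic, and let $E$ be a nonempty union of dyadic $\delta$-squares. We claim that, for every $\epsilon>0$,
$$\rho(E)\le C_\epsilon\delta^{-\epsilon}|E|^{1/(2-s)}.\tag{3.1}$$
Put $I_i=[i\delta,(i+1)\delta)$, and let $\ell_{ij}$ be the line $b=j\delta-ai\delta$. Let $E'$ be $E$ together with the vertical neighbours of its squares, and let $N_{ij}$ count the squares of $E'$ that meet $\ell_{ij}$. For $(x,x')\in I_i\times I_j$, the line $b=x'-ax$ stays within vertical distance $\delta$ of $\ell_{ij}$. Hence
$$\rho(E)\le\delta\sum_{i,j}\mu(I_i)\mu'(I_j)N_{ij}.$$

The terms with $\mu(I_i)<\delta^4$ or $\mu'(I_j)<\delta^4$ contribute $O(\delta^3)$. This is acceptable because $|E|\ge\delta^2$. Split the other nonzero terms into $O(\log^3(1/\delta))$ classes on which
$$\sigma\le\mu(I_i)<2\sigma,\qquad\sigma'\le\mu'(I_j)<2\sigma',\qquad N\le N_{ij}<2N.$$
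Fix a class, and let $\mathbb T$ be the family of $\delta$-tubes around its lines. Then $\nu:=\sigma\sigma'\#\mathbb T\le1$.

An interval of length $r\ge\delta$ contains at most $Cr^s/\sigma$ of the points $i\delta$ that occur, and at most $Cr^s/\sigma'$ of the points $j\delta$. So the first two hypotheses of Theorem A.1 hold with $K_1=C\delta^s/\sigma$ and $K_2=C\delta^s/\sigma'$.

Assign to each tube the $N_{ij}$ squares just counted. A ball of radius $r\ge\delta$ meets at most
$$C\min(N,r/\delta)\le CN^{2s-1}(r/\delta)^{2-2s}$$
of them, so we may take $K_3=CN^{2s-1}$. Theorem A.1 gives
$$N\#\mathbb T\le C_\epsilon\delta^{-\epsilon}N^{(2s-1)/3}\Big(\frac{\delta^{2s}}{\sigma\sigma'}\Big)^{2/3}\big(\delta^{-2s}\#\mathbb T\big)^{1/3}\big(\delta^{-2}|E|\big)^{2/3}.$$
This rearranges to $(N\delta)^{2-s}\nu\le C_\epsilon\delta^{-3\epsilon/2}|E|$. The class contributes at most
$$8N\delta\nu\le8\big((N\delta)^{2-s}\nu\big)^{1/(2-s)},$$
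and summing over the classes proves (3.1).

**Part II.** Let $\rho_\delta$ be the function equal to $\delta^{-2}\rho(S)$ on each dyadic $\delta$-square $S$. Put $\beta_s=(2-s)/(1-s)$. Applying (3.1) to $E=\{\rho_\delta>\lambda\}$ gives
$$|\{\rho_\delta>\lambda\}|\le(C_\epsilon\delta^{-\epsilon}/\lambda)^{\beta_s}.$$
Fix $\beta'\in(\beta,\beta_s)$. It follows that $\|\rho_\delta\|_{\beta'}\le C_\epsilon\delta^{-\epsilon}$.

Let $\varphi$ be a smooth probability density on $[-1,1]$, let $\varphi_\delta=\delta^{-1}\varphi(\cdot/\delta)$, and set
$$R_\delta(a,b)=\iint\varphi_\delta(b-x'+ax)\,d\mu(x)\,d\mu'(x').$$
If $|x'-ax-b|\le\delta$ and $|a'-a|\le\delta$, then $|x'-a'x-b|\le2\delta$. Thus $R_\delta(a,b)\le C\sum_{|l|\le2}\rho_\delta(a,b+l\delta)$, and
$$\|R_\delta\|_{\beta'}\le C_\epsilon\delta^{-\epsilon}.\tag{3.2}$$

**Part III.** For $\lambda\ge1$,
$$\int_{|\omega|\le\lambda}|\hat\mu(\omega)|^2d\omega\le C\lambda\iint e^{-\lambda^2(x-y)^2}d\mu(x)\,d\mu(y)\le C\lambda^{1-s},$$
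and the same holds for $\mu'$. Hence $\int_0^1|\hat\mu(a\omega)|^2da\le C(1+|\omega|)^{-s}$. Since $2s>1$, the function $\hat\mu'(\omega)\hat\mu(-a\omega)$ is square integrable on $[0,1]\times\mathbb R$. By Plancherel's theorem, $R$ exists and
$$\|R-R_\delta\|_2^2\le C\sum_{j\ge0}2^{j(1-2s)}\min(1,2^j\delta)^2\le C\delta^{2s-1}.$$

Interpolate this with (3.2), taking $\epsilon$ small. We get $\|R_{\delta/2}-R_\delta\|_\beta\le C\delta^\eta$ for some $\eta>0$. Summing over dyadic scales,
$$\|R\|_\beta\le C,\qquad\|R-R_\delta\|_\beta\le C\delta^\eta,$$
uniformly in the measures. For fixed $\delta$, weak convergence of the measures gives bounded pointwise convergence of $R_\delta$ on a fixed compact support. The continuity of $R$ follows. $\square$

**Proof of Lemma 2.2.** First take two $L$-admissible tuples $\boldsymbol\mu,\boldsymbol\mu'$ with continuous densities $f_i,f_i'$. Let $p,p'$ be the densities of their images. Then
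$$p'(v)=\iint(y'-z')^d f'_{d+1}(y')f'_{d+2}(z')\prod_{i\le d}f_i'\big(y'+v_i(y'-z')\big)\,dy'dz'$$
and $\langle p,p'\rangle=\int p'(\tau(x))\prod_i f_i(x_i)\,dx$.

Write $y=x_{d+1}$ and $z=x_{d+2}$, and substitute $y'=ay+b$, $z'=az+b$. The Jacobian is $y-z$, and only $0<a\le L^2$ contributes. At $v=\tau(x)$ we have $y'+v_i(y'-z')=ax_i+b$. Therefore
$$\langle p,p'\rangle=\int_0^{L^2}\!\!\int_{\mathbb R}a^d\int(y-z)^{d+1}\prod_{i=1}^{d+2}f_i(x_i)f_i'(ax_i+b)\,dx\,db\,da .$$
Expanding $(y-z)^{d+1}$ gives
$$\langle p,p'\rangle=\sum_{j=0}^{d+1}(-1)^j\binom{d+1}j\int_0^{L^2}\!\!\int_{\mathbb R} a^d\,R[y^{d+1-j}\mu_{d+1},\mu'_{d+1}]\,R[z^j\mu_{d+2},\mu'_{d+2}]\prod_{i\le d}R[\mu_i,\mu_i']\,db\,da.\tag{3.3}$$

All measures on the right belong to $\mathcal M(L^{d+2})$. The assumption $s>d/(d+1)$ is equivalent to $d+2<(2-s)/(1-s)$, so Lemma 2.1 applies with $\beta=d+2$. By Hölder's inequality, the right side of (3.3) is defined for all $L$-admissible pairs, is bounded by $CL^C$, and is jointly weakly continuous. Call it $\mathcal B(\boldsymbol\mu,\boldsymbol\mu')$.

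Given any $L$-admissible $\boldsymbol\mu$, mollify it to get $2L$-admissible smooth tuples $\boldsymbol\mu^l\to\boldsymbol\mu$. Their image densities satisfy $\langle p^l,p^{l'}\rangle\to\mathcal B(\boldsymbol\mu,\boldsymbol\mu)$ as $l,l'\to\infty$, with $\mathcal B$ formed for $2L$. So they are Cauchy in $L^2$. Since $\tau$ is continuous on the supports, the limit is the density of the image of $\boldsymbol\mu$.

It follows that $\langle p,p'\rangle=\mathcal B(\boldsymbol\mu,\boldsymbol\mu')$ for all $L$-admissible pairs. This gives the bound and the $L^2$ continuity. All the densities vanish outside $[-L^2,L^2]^d$, which gives the $L^1$ continuity. $\square$

**Proof of Lemma 2.3.** The function $Q$ is strictly decreasing, and bounded below on $(0,u_0)$. So $A$ is bounded away from $0$ and $\infty$ on each interval $[u_1,u_0)$ with $u_1>0$. By Theorem A.2,
$$A(u)/A(u')\le C\max(u/u',u'/u)^C\qquad(0<u,u'<u_0).$$
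The difference $|Q(t/n)-Q(1/n)|$ is at most a sum of $O(1+\log M)$ terms $A(2^{-i}\max(t,1)/n)$. This gives the first bound in (2.2).

For $t'<t$, apply $(H_s)$ with $u=t/n$ and $y=(Q(t'/n)-Q(u))/A(u)$. It gives $t-t'\le Cty^s$. Since $y\le CM^C(q_n(t')-q_n(t))$, the second bound follows.

By (2.1), $w_n\le Ce^{-t_{d+2}/4}$, and hence $P(D_M^c)\le C/M$. On $B_n\cap D_M$, (2.2) gives $|T_n|+|q_n(t_1)|\le CM^C$. These two facts imply (2.3). $\square$

**Proof of Lemma 2.4. Case (i).** For small $u$, monotonicity gives
$$f(Q(u))A(2u)\le F(Q(u))-F(Q(2u))=u.$$
The left side of the inequality in $(H_1)$ is thus at most $uyA(u)/A(2u)\le Cuy$.

**Case (ii).** The selected extremes have joint density at most $n^m\prod_i f(x_i)$. So the density of $T_n$ is at most $n^m\tilde p$, where $\tilde p$ is the density of $\tilde T=\tau(X_1,\dots,X_{d+2})$. Condition on $X_{d+1},X_{d+2}$ and use the convexity of $x\log^+x$:
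$$\int\tilde p\log^+\tilde p\le d\Big(\int f\log^+f+E\log^+|X_1-X_2|\Big)<\infty .$$
For $|x-z|<1$, Young's inequality gives
$$\tfrac12f(x)\log\frac1{|x-z|}\le f(x)\log^+f(x)+|x-z|^{-1/2}.$$
Hence $E\log^+|X_1-X_2|^{-1}<\infty$, and so $E\log(1+|\tilde T|)<\infty$. Both bounds pass to $T_n$. A finite logarithmic moment makes the negative part of $p\log p$ integrable, so $h(T_n)$ is finite. $\square$

**Proof of Theorem 2.1.** We may assume $s<1$. Take $n$ as in Lemma 2.3, and let $p$ be the density of $T$.

**Part I. A uniform bound.** Cover $B_n\cap D_M$, viewed as a set of vectors $\mathbf t$, by at most $CM^C$ boxes $\prod_i I_i$ that meet it. Take the $I_i$ to be subintervals of $[1/M,M]\cap(0,nu_0)$ of length at most $1/(4M)$. Then $I_{d+1}$ and $I_{d+2}$ are at least $1/(2M)$ apart.

Let $\mu_{n,i}$ be the image under $q_n$ of Lebesgue measure on $I_i$. By (2.2), these measures form an $L$-admissible tuple with $L=CM^C$, after a common translation. Translation does not affect $\tau$. Since $w_n\le C$, Lemma 2.2 shows that the measure $P(T_n\in\cdot\,;B_n\cap D_M)$ has a density with $L^2$ norm at most $CM^C$.

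Let $p_{n,j}$ be the density of $P(T_n\in\cdot\,;B_n\cap(D_{2^j}\setminus D_{2^{j-1}}))$ for $j\ge1$, noting that $D_1$ is empty. Then
$$\|p_{n,j}\|_1\le C2^{-j},\qquad\|p_{n,j}\|_2\le C2^{Cj}.$$
Interpolation gives $\|p_{n,j}\|_{1+\epsilon}\le C2^{-j/2}$ for a small $\epsilon>0$. Thus $P(T_n\in\cdot\,;B_n)$ has the density $p_n'=\sum_jp_{n,j}$. Together with (2.3), and after decreasing $\epsilon$,
$$\sup_n\Big(\|p_n'\|_{1+\epsilon}+\int(1+|v|)^\epsilon p_n'(v)\,dv\Big)<\infty.\tag{3.4}$$

**Part II. Total variation.** Given $\eta>0$, choose $\tilde w$ with $\|w-\tilde w\|_1<\eta$, where $\tilde w$ is a finite combination of indicators of compact boxes in $\{0<t_1<\dots<t_{d+2}\}$. Since $P(B_n)\to1$, we have $\|w_n1_{B_n}-\tilde w\|_1<2\eta$ for large $n$.

For each of these boxes, the tuples $(\mu_{n,i})$ are $L$-admissible for large $n$, with a fixed $L$ and a fixed translation. They converge weakly, because $q_n\to q/q(1/2)$. By Lemma 2.2, the image of $\tilde w\,d\mathbf t$ under $\mathbf t\mapsto\tau((q_n(t_i))_i)$ converges in $L^1$ to its image under $\mathbf t\mapsto\tau((q(t_i))_i)$.

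Taking images does not increase total variation. Hence $\limsup\|p_n'-p\|_1\le3\eta$ for every $\eta$, so $p_n'\to p$ in $L^1$. This proves the convergence in total variation.

**Part III. Entropy on $B_n$.** Put $\phi(x)=-x\log x$. For $0<\kappa<\epsilon$ we have $|\phi(x)|\le C(x^{1+\kappa}+x^{1-\kappa})$. By (3.4), the functions $(p_n')^{1+\kappa}+(p_n')^{1-\kappa}$ are uniformly integrable on bounded sets. Their integrals over $\{|v|>\lambda\}$ tend to $0$ uniformly as $\lambda\to\infty$, provided $\kappa$ is small. For the first term this follows by interpolating between $L^1$ and $L^{1+\epsilon}$. For the second, Hölder's inequality gives
$$\int_{|v|>\lambda}(p_n')^{1-\kappa}\le C\Big(\int_{|v|>\lambda}(1+|v|)^{-\epsilon(1-\kappa)/\kappa}dv\Big)^{\kappa}.$$
By Vitali's theorem, $\phi(p_n')\to\phi(p)$ in $L^1$. In particular $h(T)$ is finite. If $u_0=1$, then $P(B_n)=1$ and the proof is complete.

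**Part IV. Entropy off $B_n$.** Suppose that $T_{n_0}$ has a density $p_{n_0}$ of finite entropy. The vector $T_n$ is a function of $\mathbf t/n$, and this function does not depend on $n$. By (2.1), on $\{t_{d+2}/n\ge u_0\}$ the density of $\mathbf t/n$ is at most
$$\epsilon_n=n^m(1-u_0)^{n-n_0}$$
times the corresponding density for $n_0$. So $P(T_n\in\cdot\,;B_n^c)$ has a density $p_n''\le\epsilon_np_{n_0}$, and $\epsilon_n\to0$.

For $0\le x\le y$ we have $|\phi(x)|\le|\phi(y)|+y$. Dominated convergence therefore gives $\int|\phi(p_n'')|\to0$. Also
$$0\le\phi(x)+\phi(y)-\phi(x+y)\le2\sqrt{xy}\qquad(x,y\ge0),$$
and $\int\sqrt{p_n'p_n''}\le\sqrt{\epsilon_n}$. Hence $h(T_n)=\int\phi(p_n'+p_n'')\to h(T)$.

The converse holds because $h(T)$ is finite. $\square$

**Proof of Theorem 2.2.** All four examples come from one construction.

**Part I. The construction.** Let $U$ be uniform on $(0,1)$, so that $q(U)$ is generalized Pareto with index $\xi$. Define $J\ge1$ by $2^{-J}<U\le2^{1-J}$. Put $\lambda_j=2^{\xi j}$, and let $\delta_j$ be the largest power of $2$ not exceeding $\kappa\lambda_j/j$, where $\kappa=\kappa(\xi)>0$ is small.

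Let $V\in[0,1]$ be atomless and independent of $U$, and let $\epsilon_j\in(0,1]$. We take $F$ to be the df of
$$X=\delta_J\big(\lfloor q(U)/\delta_J\rfloor+\epsilon_JV\big).$$
Then $F$ is continuous, $X\ge0$, and $|X-q(U)|\le\delta_J$. Since $q(tu)-q(u)=u^{-\xi}q(t)$, a small enough $\kappa$ ensures
$$q\big(U(1+\tfrac1{2J})\big)\le X\le q\big(U(1-\tfrac1{2J})\big).\tag{3.5}$$
Thus $Q(u)=q(u(1+o(1)))$ as $u\to0$. So $F\in\mathcal D(G)$ and $A(u)\sim q(\frac12)u^{-\xi}$. For all $u$ we also have $q(2u)\le Q(u)\le q(u/2)$, and hence $A(u)\le Cu^{-\xi}$.

**Part II. The Hölder condition.** We show that $(H_s)$ holds with $u_0=1$ whenever
$$P(V\in I)\le C|I|^s\ \text{ for all intervals }I,\qquad\inf_j\epsilon_jj^{(1-s)/s}>0.\tag{3.6}$$
Let $y\le1$. By (3.5), the event $X\in[Q(u),Q(u)+yA(u)]$ forces $u/8\le U\le4u$. So only boundedly many values $J=j$ matter, and for each of them $2^{-j}\asymp u$ and the interval has length at most $Cy\lambda_j$.

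On $\{J=j\}$, each cell $[l\delta_j,(l+1)\delta_j)$ carries mass at most $C2^{-j}/j$. If $y\ge1/j$, the interval meets $O(yj)$ cells and has mass at most $C2^{-j}y$. If $y<1/j$, it meets $O(1)$ cells, and by (3.6) its mass is at most
$$C2^{-j}j^{-1}(yj/\epsilon_j)^s\le C2^{-j}y^s.$$
This proves $(H_s)$.

For **(iv)**, take $\epsilon_j=1$ and let $V$ have a Cantor distribution of dimension $s$. Then $F$ is singular and Theorem 2.1 applies.

In the other cases let $V$ be uniform, and take
$$\text{(i) }\ \epsilon_j=cj^{-1/d},\qquad\text{(ii) }\ \epsilon_j=\frac{j^{-1/d}}{\log(j+2)},\qquad\text{(iii) }\ \epsilon_j=c,$$
with $c>0$ small. Since $(1-s)/s=1/d$ at $s=d/(d+1)$, (3.6) gives the stated Hölder conditions. The density satisfies $f(X)\le e^{CJ}$, and $E\log^+X<\infty$. So $h(f)$ is finite, and every $h(T_n)$ is finite by Lemma 2.4.

**Part III. Concentration near rational points.** Fix $M$ such that $P(D_M)\ge1/2$ for large $n$. The law of $\mathbf t$ does not depend on $F$, so neither does $M$. In the rest of the proof the constants do not depend on $c$, though the meaning of "large $n$" may.

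Put $j=\lfloor\log_2n\rfloor$. On $D_M$, (3.5) shows that the observations giving the $d+2$ extremes have $J=j+O(1)$. Let $\delta\asymp\lambda_j/j$ be the smallest mesh among these possible values of $J$. The other meshes are integer multiples of $\delta$. So each extreme is within $C\epsilon_j\delta$ of $\delta\mathbb Z$.

We have $q_n\to q/q(1/2)$ locally uniformly, and $A(1/n)\asymp j\delta$. Hence, on $D_M$ and for large $n$, the differences between the extremes lie between $j\delta/C$ and $Cj\delta$. It follows that $T_n$ is within $C\epsilon_j/j$ of a point $(l_1/l_0,\dots,l_d/l_0)$, with integers $l_0\neq0$ and $|l_i|\le Cj$. There are $O(j^{d+1})$ such points. We obtain a deterministic set $S_n$ with
$$P(T_n\in S_n)\ge\tfrac12,\qquad0<|S_n|\le Cj\epsilon_j^d.\tag{3.7}$$

**Part IV. The loss of entropy.** Let $Y$ be a random vector in $\mathbb R^d$ with a density and a finite logarithmic moment, and let $0<|S|<1$. Apply Gibbs' inequality with the equal mixture of the uniform density on $S$ and the density proportional to $(1+|v|)^{-d-1}$. This gives
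$$h(Y)\le C+(d+1)E\log(1+|Y|)+P(Y\in S)\log|S|.\tag{3.8}$$
Since $u_0=1$, (2.3) and convergence in law give $E\log(1+|T_n|)\to E\log(1+|T|)$. This limit does not depend on $c$.

In **(i)**, (3.7) gives $|S_n|\le Cc^d$. Hence
$$\limsup_{n\to\infty} h(T_n)\le C+\tfrac d2\log c,$$
which is below $h(T)-K$ for small $c$. As $T$ is absolutely continuous, also $P(T\in S_n)\le1/4$ for small $c$. This excludes convergence in total variation.

In **(ii)**, $|S_n|\to0$, so $h(T_n)\to-\infty$.

In **(iii)**, take $Y=q_n(t_1)=(X_{(k)}-Q(1/n))/A(1/n)$. On $D_M$ it lies in a union of $O(j)$ intervals of length $O(c/j)$. Its logarithmic moment converges to a limit independent of $c$, by (2.3). So (3.8), in dimension one, gives $\limsup h(Y)\le C+\frac12\log c$. For any norming constants with limit $G$, the ratio $a_n/A(1/n)$ converges to a positive constant depending only on $G$. Thus $h(g_n^{(k)})-h(Y)$ has a limit independent of $c$, and a small $c$ gives the claim. $\square$

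## Appendix A

A set is a *$(\delta,\sigma,K)$ Katz–Tao set* if its intersection with any ball of radius $r\ge\delta$ can be covered by $K(r/\delta)^\sigma$ balls of radius $\delta$.

**Theorem A.1** (Demeter and O'Regan (2025), Theorem 1.3, with both exponents equal to $s$). *Let $1/2<s<1$ and $K_1,K_2,K_3\ge1$. Let $\mathbb T$ be a family of $\delta$-tubes in the plane such that:*

1. *the directions form a $(\delta,s,K_1)$ Katz–Tao set;*
2. *the tubes in each fixed direction, identified with their offsets, form a $(\delta,s,K_2)$ Katz–Tao set;*
3. *each $\ell\in\mathbb T$ is assigned a family $Y(\ell)$ of dyadic $\delta$-squares of $[0,1]^2$ that meet $\ell$ and form a $(\delta,2-2s,K_3)$ Katz–Tao set.*

*Then for every $\epsilon>0$,*
$$\sum_{\ell\in\mathbb T}\#Y(\ell)\le C_{\epsilon,s}\,\delta^{-\epsilon}K_3^{1/3}(K_1K_2)^{2/3}\big(\delta^{-2s}\#\mathbb T\big)^{1/3}\Big(\#\bigcup_{\ell\in\mathbb T}Y(\ell)\Big)^{2/3}.$$

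**Theorem A.2** (de Haan and Ferreira (2006), Theorem 1.1.6 and Proposition B.1.9). *A continuous df $F$ belongs to $\mathcal D(G)$, where $G$ has index $\xi$, if and only if*
$$\frac{Q(tu)-Q(u)}{A(u)}\to\frac{q(t)}{q(1/2)}\qquad(u\to0)$$
*for all $t>0$. The convergence is then locally uniform, and $A(tu)/A(u)\to t^{-\xi}$. Consequently $A(u)/A(u')\le2\max(u/u',u'/u)^{|\xi|+1}$ for all sufficiently small $u,u'$.*

## References

- Barron, A. R. (1986). Entropy and the central limit theorem. *Ann. Probab.* 14, 336–342.
- Berman, S. M. (1962). Limiting distribution of the studentized largest observation. *Skand. Aktuarietidskr.* 45.
- de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer.
- de Haan, L. and Resnick, S. I. (1982). Local limit theorems for sample extremes. *Ann. Probab.* 10, 396–413.
- Demeter, C. and O'Regan, W. (2025). Incidence estimates for quasi-product sets and applications. arXiv:2511.15899.
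- Falconer, K. J. (1985). On the Hausdorff dimensions of distance sets. *Mathematika* 32, 206–212.
- Greenleaf, A., Iosevich, A., Liu, B. and Palsson, E. (2015). A group-theoretic viewpoint on Erdős–Falconer problems and the Mattila integral. *Rev. Mat. Iberoam.* 31; arXiv:1306.3598.
- Johnson, O. (2020). Information-theoretic convergence of extreme values to the Gumbel distribution. arXiv:2007.03569.
- Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* 15, 153–155.
- Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* 3, 119–131.
- Ravi, S. and Saeb, A. (2014). On convergence of entropy of distribution functions in the max domain of attraction of max stable laws. arXiv:1402.0277.
- Saeb, A. (2024). On the convergence of entropy for $K^{th}$ extreme. arXiv:2407.11264.
- Sweeting, T. J. (1985). On domains of uniform local attraction in extreme value theory. *Ann. Probab.* 13, 196–205.
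- Wang, H. and Wu, S. (2025). Two-ends Furstenberg estimates in the plane. arXiv:2509.21869.
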